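# Limits of Closed-Form Latency Models for Priority-Based NoCs with Traffic Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical models for priority-based networks-on-chip (NoCs) express latency as a rational function of the injection rates. Mandal, Ayoub, Kishinevsky and Ogras build such a model from traffic splits at high and low priority queues, and report 97% accuracy. We determine how far models of this kind can be improved, assuming Bernoulli sources, one-cycle service and unbounded buffers.

We solve a three-source instance of the high priority split exactly. For equal rates and an even split, the best rational formula of degree $n$ has worst-case relative error $\Theta(e^{-2\pi\sqrt{2n}})$. We then add a fourth source with a low priority split. For every $\gamma\in(1,2)$, this gives a NoC whose mean waiting time grows as $(1-\rho)^{-\gamma}$ along a straight line of rate vectors tangent to the saturation boundary, where $\rho$ is the largest link load. Consequently, no semialgebraic model is accurate within a constant factor on all these NoCs. We also characterize the half rings, with one class per source, that have exact rational models.

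## 1 Introduction

Cycle-accurate NoC simulation is slow, so designers replace it with latency formulas. This is difficult for industrial NoCs, where flits already in the network have priority and several classes share a queue. Mandal et al. [1] identify two structures behind the difficulty. In a *split at the high priority queue*, only some of the in-network flits compete with new flits. In a *split at the low priority queue*, one FIFO queue feeds two outputs. Their algorithm approximates both structures by rational expressions in the rates.

The authors expect accuracy to fall near saturation because real inputs cease to be geometric. This leaves open whether better formulas could remove the error when the inputs are exactly geometric. We show that they cannot, and we quantify the remaining error.

*Our contributions, all for Bernoulli sources, one-cycle service and unbounded buffers, are the following.*

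1. An exact model of a high priority split (Theorem 1), and the exact order of its best rational approximations in the equal-rate case (Theorem 2).
2. A four-source NoC with both splits that realizes every waiting time exponent in $(1,2)$ along a line tangent to the saturation boundary (Theorem 3). For suitable parameters, every rational model errs there by a factor $\Omega((1-\rho)^{-1/2})$.
3. A dichotomy for half rings with one class per source: either the basic priority formula is exact, or no rational model is (Theorem 4).
4. An upper bound matching the degree in Theorem 2 up to a constant factor, for every fixed acyclic NoC without low priority splits whose rates are scaled proportionally (Theorem 5).

Section 2 reviews earlier work and Section 3 gives the background. Section 4 treats the two splits, and Section 5 treats larger networks. Section 6 gives a numerical illustration and Section 7 concludes.

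## 2 Related Work

The model of [1] was extended to bursty traffic [2] and deflection routing [3]. These models are validated by simulation. Exact results are classical when traffic only merges [4], and a Geo/Geo/1 queue has Bernoulli output [5].

The closest lower bound that we know is due to Bradley [6]. He solves priority rings with uniformly chosen routes of one or two hops, and proves analyticity in the load following Zazanis [7]. He also shows by computer that the mean queue length of a uniform four-node ring is not a rational function of degree below 18. We exclude all degrees, quantify the error, and exclude constant-factor approximations. Our networks are acyclic, so we do not settle his particular ring.

Our tools have established origins. Reducing two queues to a Riemann–Hilbert problem goes back to Fayolle and Iasnogorodski [8]. Corner exponents determined by reflection angles appear in [9]. Bostan, Raschel and Salvy [10] use irrational exponents to exclude D-finite generating functions, and [11] classifies the Laplace transforms of reflected Brownian motion. Those two classifications concern the transform variable, whereas ours concern the rates. Rational approximation of queueing curves was proposed in [12]. Our upper bound uses clustered poles, as in [13].

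## 3 Overview and Background

### 3.1 Networks and Models

A *half ring* is a directed line of routers. Each link carries one flit per cycle, and a flit in the network never stops. We index time by the slots that travel along the line. A router injects its head flit into any slot that is free there, including one just vacated. Sources are independent Bernoulli processes, and a flit may leave in the slot in which it arrives. Queue lengths are measured after service and in steady state.

A model is *rational* if it is a ratio of real polynomials in the rates, as in [1]. It is *semialgebraic* if its graph is described by finitely many polynomial equations and inequalities. This larger class allows roots, case distinctions, polynomial fixed points, and Markov chains of fixed size with semialgebraic transition probabilities. A semialgebraic function of $\varepsilon\downarrow0$ is eventually zero or is asymptotic to $c\varepsilon^k$ with $c\ne0$ and $k$ rational [14].

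| Notation | Meaning |
|---|---|
| $\rho$, $\varepsilon$ | largest link load, and $1-\rho$ |
| $N^i_t$ | indicator of an arrival at source $i$ in slot $t$ |
| $W_i$ | mean waiting time at source $i$ |
| $\bar x$ | $1-x$ |
| $c$, $C$ | positive constants independent of $\rho$ |
| $f\asymp g$ | $cg\le f\le Cg$ |

### 3.2 The Basic Priority Model

**Lemma 1** ([1, Lemma 1], with one-cycle service). Let independent Bernoulli classes with rates $\lambda_1,\dots,\lambda_n$ and total rate below one share a link, in decreasing order of priority. Then
$$W_i=\frac{\sum_{k<i}\lambda_k(1+W_k)}{1-\sum_{k\le i}\lambda_k}.$$

## 4 Canonical Structures

### 4.1 Split at the High Priority Queue

**Structure.** Fix $p\in(0,1)$ and put $q=1-p$. Routers 1 and 2 each inject at rate $a=\rho/2$. Each of their flits independently passes router 3 with probability $p$, and otherwise exits there. Router 3 injects at rate $b=\rho q$. The links leaving routers 2 and 3 both have load $\rho$.

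Let $X$ and $Y$ be the queues at routers 2 and 3. With independent Bernoulli($p$) variables $\xi_t$,
$$X_t=(X_{t-1}+N^1_t+N^2_t-1)^+,\qquad Y_t=(Y_{t-1}+N^3_t+H_t-1)^+,$$
$$H_t=\xi_t\,\mathbf 1\{X_{t-1}+N^1_t+N^2_t>0\}.$$

Put $d=\bar a^2$ and $r=\sqrt{\rho p/\bar b}$, so that $1-r^2=\varepsilon/\bar b$. The process $X$ is a birth–death chain, and replacing $H$ by $\xi$ dominates $Y$ by another one. Hence
$$P(X=x)=\frac{\varepsilon}{d}\Big(\frac a{\bar a}\Big)^{2x},\qquad P(Y\ge y)\le r^{2y}.\tag{1}$$

**Exact model.** Define the following functions of $\theta$:
$$D=1-2r\cos\theta+r^2,\qquad w=\sqrt{\varepsilon^2+(1-\varepsilon^2)\bar bqD},$$
$$M=\Big(\frac{1+w}{1+\varepsilon}\Big)^2-1+\bar b\,(1-re^{-i\theta}),\qquad \alpha=\arg M.$$
Since $w\ge\varepsilon$, we have $\operatorname{Re}M>0$. Thus $\alpha$ is smooth, odd and $2\pi$-periodic, and $0\le\alpha<\pi/2$ on $[0,\pi]$.

**Theorem 1.** For $0<\rho<1$,
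$$W_3=\frac{p(\rho q-p)}{q^2\varepsilon}+\frac{pJ}{\rho q^2},\qquad J=\frac2\pi\int_0^\pi\alpha\,\frac{r(1-r^2)\sin\theta}{D^2}\,d\theta,\tag{2}$$
$$g_0:=P(X=Y=0)=\frac{\varepsilon^2}{d\bar b}\exp\Big(\frac2\pi\int_0^\pi\alpha\,\frac{r\sin\theta}{D}\,d\theta\Big).\tag{3}$$

**Proof.** Let $g(y)=E[y^Y;X=0]$, which converges for $|y|<r^{-2}$ by (1). A slot leaving router 2 acts on the generating function of $Y$ by $\mathcal K$ if it is occupied, and by $\mathcal E$ if it is empty:
$$\mathcal Kf=\psi f+\bar bq(1-1/y)f(0),\qquad \psi=(\bar b+by)(q+py)/y,$$
$$\mathcal Ef=\chi f+\bar b(1-1/y)f(0),\qquad \chi=b+\bar b/y.$$
The passage time of $X$ from 1 to 0 has generating function $\Phi$, where $\Phi(z)=z(\bar a+a\Phi(z))^2$. Observing the chain only when $X=0$ gives
$$g=d\,\mathcal Eg+2a\bar a\,\mathcal Kg+a^2\,\mathcal K\Phi(\mathcal K)g.\tag{4}$$
All coefficients are nonnegative, so the series converges absolutely on $|y|=1/r$.

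On $y=e^{i\theta}/r$, the value $\psi=1-\bar bqD$ is real and lies in $[0,1)$. Therefore $\mathcal K$ multiplies $\operatorname{Im}[f/(1-1/y)]$ by $\psi$. Also $w^2=1-4a\bar a\psi$, and solving the quadratic for $\Phi$ gives
$$1-2a\bar a\psi-a^2\psi\Phi(\psi)=(1+w)^2/4.$$
Since $d=(1+\varepsilon)^2/4$, equation (4) yields $\operatorname{Im}[Mg/(1-1/y)]=0$.

Write $\alpha=\sum_{n\ge1}\alpha_n\sin n\theta$. On this circle, $1/(1-1/y)$ has the same argument as $1-r^2y$. Hence
$$(1-r^2y)\,g(y)\exp\Big(\sum_n\alpha_n(ry)^n\Big)$$
is analytic in the disc, continuous on its closure, and real on its boundary. It is therefore the constant $g_0$.

Now use $g(1)=\varepsilon/d$ and $\sum r^n\sin n\theta=r\sin\theta/D$. Setting $y=1$ gives (3). The logarithmic derivative at $y=1$ gives
$$g'(1)/g(1)=\rho p/\varepsilon-\sum n\alpha_nr^n=\rho p/\varepsilon-J.$$

Finally, let $I=N^3_t+H_t-1$. Stationarity of the first two moments of $Y$ gives $-2E[Y_{t-1}I]=E[I(I+1)]=2bp\rho$. This reads
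$$q\varepsilon\,EY+pd\,g'(1)=bp\rho.$$
Little's law, $W_3=EY/b$, proves (2). ∎

The probability that both queues are empty has a non-integer order.

**Lemma 2.** As $\rho\to1$, $g_0\asymp\varepsilon^{\gamma}$, where
$$\gamma=\gamma(p)=2-\frac2\pi\arctan\Big(\frac12\sqrt{p/q}\Big).$$

**Proof.** Write $D=(1-r)^2+4r\sin^2(\theta/2)\asymp\varepsilon^2+\theta^2$. Substitution in the definitions shows that
$$D/\theta^2,\quad w/\theta,\quad M/\theta\quad\text{are analytic in }(\theta,\varepsilon/\theta)\text{ near }(0,0).\tag{5}$$
Their values there are $1$, $\sqrt{pq}$ and $2\sqrt{pq}+ip$.

Put $\varphi=\arctan(\frac12\sqrt{p/q})$. For $\varepsilon\le\theta\le\pi$, the integrand in (3) is $\theta^{-1}(\varphi+O(\theta+\varepsilon/\theta))$. The range $\theta\le\varepsilon$ contributes $O(1)$. The integral is thus $\varphi\ln(1/\varepsilon)+O(1)$. ∎

**Best closed forms.** For $p=1/2$, all three sources have rate $\rho/2$. The one-hop latency at router 3 is then $L=1+W_3=2J/\rho$.

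**Theorem 2.** For $p=1/2$, the function $L(\rho)$ is not algebraic. Over rational functions $R$ of degree at most $n$,
$$\inf_R\ \sup_{0<\rho<1}\Big|\frac{R(\rho)}{L(\rho)}-1\Big|\ \asymp\ e^{-2\pi\sqrt{2n}}.$$

The proof is in Appendix A.

### 4.2 Adding a Split at the Low Priority Queue

**Structure.** The flits of routers 1 and 2 that pass router 3 now exit at router 4. The flits of router 3 pass router 4. Router 4 has one FIFO queue with arrival rate $\nu$. Each of its flits independently needs a private, never blocked output with probability $s$, and otherwise needs the ring link. Only the head flit can leave in a slot.

**Theorem 3.** Fix $p\in(0,1)$ and a sufficiently small $s>0$. There is an affine function $\nu(\rho)$, with $\nu(1)=p/(1-sq)$, such that the following holds for all $\rho<1$ close enough to 1. The network is stable, its largest link load is $\rho$, and
$$W_4\asymp(1-\rho)^{-\gamma(p)}.$$

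As $p$ varies, $\gamma(p)$ takes every value in $(1,2)$.

**Corollary.** Consider the line of Theorem 3. For $p=4/5$, every rational model overestimates or underestimates $W_4$ by a factor $\Omega(\varepsilon^{-1/2})$. For $p=1/2$, every semialgebraic model errs by a factor $\Omega(\varepsilon^{-c})$, where $c>0$ depends on the model.

**Proof.** Rational functions have integer exponents, and $\gamma(4/5)=3/2$. Semialgebraic functions have rational exponents, and $\gamma(1/2)=1.7048\ldots$ is irrational. Indeed, $e^{2i\arctan(1/2)}=(3+4i)/5$ is not an algebraic integer, so it is not a root of unity. ∎

**Proof of Theorem 3.** We show that the saturation rate of router 4 exceeds its tangent line by $\Theta(\varepsilon^\gamma)$. We then show that the waiting time is inversely proportional to this margin.

*Step 1: The saturation rate.* Let $V_t=(1-H_t)\mathbf 1\{Y_{t-1}+N^3_t>0\}$ indicate that slot $t$ blocks router 4. Let $\omega_t$ be independent Bernoulli($s$) variables. A flit that first becomes the head in slot $t$ is declared private if $\omega_t=1$. Define
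$$S_t=1-V_t+V_t\,\omega_tS_{t-1}.$$
Thus $S_t=1$ exactly when $\omega=1$ throughout the current run of blocking slots, which may be empty. In that case the head flit, if any, leaves.

Let $\ell_t$ be the length of that run, and let $R_k=P(V_1=\dots=V_k=1)$. Then
$$\mu:=ES_t=Es^{\ell_t}=1-\bar s\sum_{k\ge1}s^{k-1}R_k.\tag{6}$$

*Step 2: Separating the analytic part.* Define
$$F_k(x)=P(H_1=\dots=H_k=0\mid X_0=x),\qquad G_k(y)=P(y+N^3_1+\dots+N^3_k<k).$$
Then $F_k(x)=q^k$ for $x\ge k$, and $G_k(y)=0$ for $y\ge k$. Since $R_k=E[F_k(X)(1-G_k(Y))]$,
$$R_k=EF_k(X)-q^kEG_k(Y)-E[(F_k(X)-q^k)G_k(Y)].\tag{7}$$

From any state with $X,Y<k$, a sequence of $k$ slots with no arrivals and $\xi=0$ empties both queues. Hence $P(X<k,Y<k)\le(4/(pq))^kg_0$. This bounds the last term of (7).

Put $\pi_y=P(Y=y)$ and $g_y=P(X=0,Y=y)$. The idle probability of the link leaving router 3 and the level crossings of $Y$ give
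$$\bar b(q\pi_0+pdg_0)=\varepsilon,\qquad \bar b(q\pi_{y+1}+pdg_{y+1})=bp(\pi_y-dg_y).\tag{8}$$
By induction, $|\pi_y-\varepsilon r^{2y}/(\bar bq)|\le q^{-1}\sum_{i\le y}g_i$. Therefore $R_k=\tilde R_k-\delta_k$, where
$$\tilde R_k=EF_k(X)-\frac{q^{k-1}\varepsilon}{\bar b}\sum_{y<k}G_k(y)r^{2y},\qquad |\delta_k|\le C^kg_0.\tag{9}$$

By (1), $\tilde R_k$ is rational in $\rho$. It is a sum of at most $C^k$ products of $O(k)$ factors, each analytic and bounded on the complex disc $|\varepsilon|\le p/2$. So $|\tilde R_k|\le C^k$ there. For small $s$, the function $\tilde\mu=1-\bar s\sum s^{k-1}\tilde R_k$ is thus analytic at $\rho=1$. Since $\tilde R_k=q^k$ at that point, $\tilde\mu(1)=p/(1-sq)$.

*Step 3: The sign of the remainder.* We have $\delta_1=0$, because $R_1=\tilde R_1=\rho q$. For $k=2$,
$$\delta_2=\sum_{y=0}^1G_2(y)\big[P(Y_0=y,H_1=H_2=0)-q\varepsilon r^{2y}/\bar b\big],$$
with $G_2(0)=1-b^2$ and $G_2(1)=\bar b^2$. Put
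$$\beta_y=P(Y_0=y,H_1=0,X_1=0),\qquad \beta'=P(Y_0=0,H_1=1,X_1=0).$$
The probability in the bracket equals $qP(Y_0=y,H_1=0)+pd\beta_y$. By (8),
$$P(Y_0=0,H_1=0)=\varepsilon/\bar b,\qquad P(Y_0=1,H_1=0)=r^2\varepsilon/\bar b-r^2dg_0.$$
The balance equation at $(0,0)$ is $g_0=\beta_0+\bar b\beta_1+\bar b\beta'$. Substitution gives
$$\delta_2=pd\big[(1-b^2)\beta_0+\bar b^2\beta_1-b\bar bg_0\big]=pd\bar b\big[\beta_0+\bar b^2\beta_1-b\bar b\beta'\big].$$

The variable $\xi_1$ is independent of $(Y_0,X_1)$, so $\beta'\le(p/q)\beta_0$ and $b\bar b\beta'\le p\beta_0$. Also $\beta_0\ge dg_0$. Hence $\delta_2\ge pq\bar bd^2g_0$.

For small $s$, this term dominates the terms with $k\ge3$, by (9). So (6) and Lemma 2 give $\mu-\tilde\mu\asymp\varepsilon^\gamma$. Choose
$$\nu(\rho)=\tilde\mu(1)-\tilde\mu'(1)\,\varepsilon.$$
Since $\gamma<2$,
$$\Delta:=\mu-\nu\asymp\varepsilon^\gamma.$$
The load of the link leaving router 4 tends to $q+p\bar s/(1-sq)<1$. It remains to prove that the queue $Z$ at router 4 is stable with $EZ\asymp1/\Delta$.

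*Step 4: Upper bound.* Run two copies of the chain $\Xi_t=(X_t,Y_t,S_t)$ with the same inputs, starting from queue lengths $(x,y)$ and $(x',y')$.

- Each disagreement in $H$ reduces $|X-X'|$ by one, and this distance never increases.
- The distance $|Y-Y'|$ grows, by at most one, only when $H$ disagrees. It falls by one at every other disagreement in $V$.
- A disagreement in $S$ survives a slot in which $V$ agrees only if $\omega_t=1$.

The expected number of disagreements in $S$ is therefore at most $(2|x-x'|+|y-y'|+1)/\bar s$.

It follows that $u(\Xi_0)=\sum_{t\ge1}(E[S_t\mid\Xi_0]-\mu)$ converges and changes by at most $4/\bar s$ in one slot. Moreover $|u|\le C(X+Y+1/\varepsilon)$, so (1) gives $P(|u|>z)\le Ce^{-c\varepsilon z}$. We can write
$$N^4_t-S_t=m_t-\Delta+u(\Xi_t)-u(\Xi_{t-1}),$$
where the $m_t$ are stationary martingale differences, bounded uniformly in $\rho$.

Step 1 gives $Z_t\le(Z_{t-1}+N^4_t-S_t)^+$. If router 4 starts empty at any time in the past, then
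$$Z_0\le\sup_{n\ge0}\Big(\sum_{t=1-n}^0m_t-\frac{n\Delta}2\Big)+|u(\Xi_0)|+\sup_{n\ge0}\Big(|u(\Xi_{-n})|-\frac{n\Delta}2\Big).$$

For the first term we use Kingman's argument [15]. The recursion $U_k=(U_{k-1}+m_k-\Delta/2)^+$, with $U_0=0$, satisfies $EU_k^2\le EU_{k-1}^2-\Delta EU_{k-1}+C$. By stationarity, $EU_k$ increases to the mean of the first term. That mean is therefore at most $C/\Delta$.

The second term has mean $O(1/\varepsilon)$. The third has mean at most
$$\frac1\Delta+\sum_{n\ge0}E\Big(|u|-\frac1\Delta-\frac{n\Delta}2\Big)^+\le\frac1\Delta+\frac{C}{\varepsilon^2\Delta}e^{-c\varepsilon/\Delta}.$$
Both bounds are $O(1/\Delta)$, because $\gamma>1$. The empty state is reachable from every state, so these uniform bounds give positive recurrence and $EZ\le C/\Delta$.

*Step 5: Lower bound.* In steady state, let $f_0,f_1,\dots$ be the flits that leave router 4 after slot 0. The outputs needed by $f_1,f_2,\dots$ are independent of one another, of $V$, and of the arrivals.

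Let $S^*$ count the departures in slots $1,\dots,n$ if all of $f_1,f_2,\dots$ were present in slot 1, with $f_1$ at the head. By induction, no flit leaves later in this system. So at most $1+S^*$ flits really leave. Furthermore, $S^*$ is independent of the arrivals at router 4, and
$$ES^*=\sum_{t=1}^nEs^{\min(\ell_t,t)}\le n\mu+s/\bar s.$$
Since $\nu$ is bounded away from 0 and 1, Jensen's inequality gives
$$EZ\ge E\Big(\sum_{t=1}^nN^4_t-n\mu-1/\bar s\Big)^+\ge c\sqrt n-n\Delta-1/\bar s.$$
Taking $n=\lfloor c^2/(4\Delta^2)\rfloor$ gives $EZ=\Omega(1/\Delta)$. Little's law completes the proof. ∎

## 5 Generalization to an Arbitrary Number of Queues

**Exact models.** Consider a half ring whose classes enter at distinct routers and have fixed destinations. Number the classes in order of entry. Let $\mathcal P(j)$ be the set of classes that pass the source of class $j$. A *crossing* consists of four classes $i<i'<k<j$ with
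$$i,i'\in\mathcal P(k),\qquad k\in\mathcal P(j),\qquad \{i,i'\}\not\subseteq\mathcal P(j).$$

**Theorem 4.** Let the rates range over all positive vectors with link loads below one. If there is no crossing, every $W_j$ is given by Lemma 1 applied to $\mathcal P(j)\cup\{j\}$. If $j$ is the last class of a crossing, then $W_j$ is not a rational function of the rates.

The proof is in Appendix B.

**Approximate models.** Call a NoC *acyclic* if its links can be numbered so that every route uses them in increasing order. Suppose that each FIFO queue feeds a single link, so there are no low priority splits. Each link serves its queues in a fixed priority order without idling, and simultaneous arrivals are ordered by a fixed rule. Meshes with Y–X routing and separate queues for each output are examples.

Source $i$ has rate $\rho\sigma_i$, with fixed $\sigma_i\in(0,1)$, and draws routes independently from a fixed distribution. The largest link load is $\rho$.

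**Theorem 5.** Fix such a NoC and one of its classes. For $0<\eta<1/2$, some rational function of degree $O(\log^2(1/\eta))$ gives the mean latency with relative error at most $\eta$ for all $0<\rho\le1-\eta$. The network of Theorem 2 requires degree $\Omega(\log^2(1/\eta))$ on this range as $\eta\to0$.

**Proof.** *Coupling.* Let $Q^{(m)}$ count the flits of the class present at time 0 when the network starts empty at time $-m$. Put $f_m=Q^{(m)}-Q^{(m-1)}$, so that $|f_m|\le Cm$. We claim that
$$P(f_m\ne0)\le Cm^2e^{-c\varepsilon^2m}.\tag{10}$$

Set $B=c_0\varepsilon m$. By Hoeffding's inequality, the following fails with at most the probability in (10): in each interval of $\ell$ cycles among the last $m$, at most $\rho\ell+B$ flits are generated for each link.

A flit that reaches a link during an interval was either generated during it or was at an earlier link when it began. Induction over the links bounds all backlogs by $C(B+1)$. It also shows that each link's backlog vanishes within any $C(B+1)/\varepsilon$ cycles.

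Once the two runs agree on all earlier links, they feed the next link identically. Its two backlogs are then ordered, and the runs agree there when the larger one vanishes. So the runs agree everywhere after $C(B+1)/\varepsilon$ cycles. For small $c_0$ and $m\ge C/\varepsilon$, this proves (10). For smaller $m$, the bound is trivial.

*Analytic continuation.* The mean number of flits is $\sum_mE_\rho f_m$, and each term is a polynomial in $\rho$. For complex $z$, the likelihood ratio of parameter $z$ to parameter $\rho$ over $m$ cycles has second absolute moment at most $\exp(Cm|z-\rho|^2/\rho)$.

By Cauchy–Schwarz and (10), the series converges uniformly and is $O(\varepsilon^{-6})$ for $|z-\rho|\le c\varepsilon\sqrt\rho$. These discs also cover a neighborhood of 0, and the sum vanishes at 0. By Little's law, the latency is analytic and $O(\varepsilon^{-6})$ on a disc of radius $c_1\varepsilon$ about each $\rho\in[0,1)$.

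*Approximation.* Apply Cauchy's formula on the boundary of the union of the half-radius discs with $\rho\le1-\eta$. Cut this contour into $O(\log(1/\eta))$ arcs, each with diameter at most half its distance from $[0,1-\eta]$. On an arc containing $z_0$, truncate
$$\frac1{z-\rho}=\sum_{k\ge0}\frac{(z_0-z)^k}{(z_0-\rho)^{k+1}}$$
after $K$ terms. The total error is $O(\eta^{-7}2^{-K})$. Choose $K=O(\log(1/\eta))$ and take real parts. The latency is at least one, so the absolute error bounds the relative error.

The lower bound is proved at the end of Appendix A. ∎

## 6 Numerical Illustration

For $p=1/2$, substituting $\theta=\varepsilon t$ in (2) gives
$$\lim_{\rho\to1}\varepsilon W_3=\frac8\pi\int_0^\infty\arctan\Big(\frac{t}{2\sqrt{5+t^2}-3}\Big)\frac{t\,dt}{(1+t^2)^2}\approx0.56.$$
Lemma 1 gives $0.5$ if the passing traffic is treated as one Bernoulli class, and $0.625$ if it is treated as two. Both estimates are off by more than 10%. By Theorem 2, reducing the error to $\eta$ takes degree $(1+o(1))\ln^2(1/\eta)/(8\pi^2)$.

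## 7 Conclusion

The two splits of [1] limit closed-form models in different ways. A high priority split prevents exactness, but our three-source example admits rapidly converging rational approximations. Adding one low priority split makes the worst-case error of every semialgebraic model unbounded.

These worst-case bounds do not contradict the average accuracy measured in [1]. They apply to any model that covers one-cycle service. We have not proved them for longer service times, and we leave open whether the exponents of Theorem 3 occur when all rates are scaled proportionally.

## Appendix A: Proof of Theorem 2

Let $e_n(f)$ be the best uniform error on $[0,1]$ among rational functions of degree at most $n$. We use the following theorem of Pekarskii [17] (see also [16]), after an affine change of variable.

> If $\beta,\tau>0$ and $m(x)=\int_0^\tau\frac{\phi(t)}{t+x}\,dt$ with $\phi(t)\asymp t^\beta$, then $e_n(m)\asymp e^{-2\pi\sqrt{\beta n}}$.

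Put $\kappa=\sqrt{1-\varepsilon^2}$. For $p=1/2$ we have $2\bar br=\kappa$ and $\bar bD=1-\kappa\cos\theta$. Hence
$$f(\varepsilon):=\varepsilon L=\frac{2\kappa}{\pi\rho}\;\varepsilon^2\!\int_0^\pi\frac{\alpha\sin\theta}{(1-\kappa\cos\theta)^2}\,d\theta.$$
This function is analytic on $(0,1)$. It is also analytic at $\varepsilon=1$. Indeed, $\theta\mapsto\pi-\theta$ shows that $J$ is an even analytic function of $\kappa$ vanishing at 0, and $\kappa^2=\rho(2-\rho)$.

**The singularity at $\varepsilon=0$.** Split the integral at $K\varepsilon$ and $\sigma$, with $K$ large and $\sigma$ small. Include the factor $\varepsilon^2$ in each part.

The part over $[\sigma,\pi]$ is analytic at $\varepsilon=0$.

On $[0,K\varepsilon]$, put $\theta=\varepsilon t$. Then $(1-\kappa\cos\theta)/\varepsilon^2$ and $M/\varepsilon$ are analytic in $(t,\varepsilon)$. At $\varepsilon=0$ they equal $(1+t^2)/2$ and $\sqrt{5+t^2}-\frac32+\frac{it}2$. So this part is analytic, with a positive value at 0.

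On $[K\varepsilon,\sigma]$, (5) expresses the integrand as $\theta^{-3}\sum_{j,k}c_{jk}\theta^j(\varepsilon/\theta)^k$, where $\sum|c_{jk}|\sigma^jK^{-k}<\infty$. Termwise integration gives
$$\sum_{j\ne k+2}c_{jk}\frac{\varepsilon^{k+2}\sigma^{j-k-2}-\varepsilon^jK^{j-k-2}}{j-k-2}+\ln\frac{\sigma}{K\varepsilon}\sum_kc_{k+2,k}\,\varepsilon^{k+2}.$$
Both series are analytic for $|\varepsilon|<\sigma/K$.

The coefficient $c_{20}$ is the residue at $\theta=0$ of the integrand with $\varepsilon=0$. There $w=\sin(\theta/2)$ and $\sin\theta\,d\theta/(1-\cos\theta)^2=dw/w^3$, while
$$\alpha=\arctan\Big(\frac12\sqrt{\frac{1-w}{1+w}}\Big)=\arctan\frac12-\frac25w+\frac3{25}w^2+O(w^3).$$
So $c_{20}=3/25$. We conclude that
$$f=f_0+f_1\ln\varepsilon,\qquad f_1(\varepsilon)=-\frac6{25\pi}\varepsilon^2+O(\varepsilon^3),$$
with $f_0,f_1$ analytic at 0. In particular, $f$ is Lipschitz on $[0,1]$. It is positive there because $\alpha\ge0$ and $L\ge1$. Continuation around 0 produces infinitely many branches, so $f$ is not algebraic.

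**The approximation error.** For small $\tau$, put
$$m(\varepsilon)=\int_0^\tau\frac{-f_1(-t)}{t+\varepsilon}\,dt.$$
Its density is of order $t^2$, so $e_n(m)\asymp e^{-2\pi\sqrt{2n}}$. Adding and subtracting $f_1(\varepsilon)$ in the numerator shows that $m-f_1\ln\varepsilon$ is analytic at 0.

Thus $f-m$ is analytic near $[0,1]$. A polynomial of degree $k=O(\sqrt n)$ approximates it within $o(e^{-2\pi\sqrt{2n}})$. Adding or subtracting this polynomial raises a degree by at most $k$, and $\sqrt{n+k}=\sqrt n+O(1)$. Hence $e_n(f)\asymp e^{-2\pi\sqrt{2n}}$.

Finally, $|R/L-1|\asymp|\varepsilon R-f|$, and the factor $\varepsilon$ changes the degree by at most one. This proves Theorem 2. ∎

For the lower bound in Theorem 5, suppose that $R$ has degree $n$ and $\varepsilon R$ is within $O(\eta)$ of $f$ on $[\eta,1]$. Compose it with $\varepsilon\mapsto\eta+(1-\eta)\varepsilon$. Since $f$ is Lipschitz, $e_{n+1}(f)=O(\eta)$. Therefore $n=\Omega(\log^2(1/\eta))$.

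## Appendix B: Proof of Theorem 4

**Without a crossing.** We show by induction that the slots occupied by $\mathcal P(j)$ have the law of the output of one work-conserving queue fed by those classes. Lemma 1 then applies.

The claim is trivial if $\mathcal P(j)$ is empty. Otherwise let $k=\max\mathcal P(j)$, so that $\mathcal P(j)\subseteq\mathcal P(k)\cup\{k\}$. If equality holds, adding class $k$ at the lowest priority preserves the claim.

If the inclusion is strict, the absence of a crossing forces $|\mathcal P(k)|=1$ and $\mathcal P(j)=\{k\}$. By induction, class $k$ then forms a stable Geo/Geo/1 queue. Its stationary output is Bernoulli with the arrival rate [5], as required.

**With a crossing.** Rename its classes $1,2,3,4$ and suppose that $W_4$ is rational. Bound (10) is uniform over rate vectors with loads at most $1-\varepsilon$. So mean queue lengths are continuous, including at zero rates. A finite limit of a rational function, as one variable tends to zero, is rational. We may therefore delete all other classes.

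Next let $\lambda_4\downarrow0$. Under the monotone coupling, the queue found by a class-4 flit decreases to zero almost surely. By dominated convergence, $W_4$ tends to the mean number $T$ of consecutive blocking slots starting at slot 1. Thus $T$ is rational.

Put $A_i(z)=\bar\lambda_i+\lambda_iz$ and $\Lambda=\lambda_1+\lambda_2+\lambda_3$. Below, $\zeta$ denotes the root in $(0,1)$ of the stated equation. Each first-step equation has a unique bounded solution. We use the fact that a rational function of degree two has no rational inverse.

*Case $\mathcal P(4)=\{2,3\}$.* Let $X$ be the total backlog of classes 1 to 3, so that
$$Ez^X=\frac{(1-\Lambda)(z-1)}{z-A_1(z)A_2(z)A_3(z)}.$$
The mean run from backlog $x$ satisfies $t(x)=\bar\lambda_1E[1+t(x+N^2+N^3-1)]$, with $t(-1)=-1$. Hence $t(x)=(\bar\lambda_1-\zeta^{x+1})/\lambda_1$, where $\zeta=\bar\lambda_1A_2(\zeta)A_3(\zeta)$. Averaging gives
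$$T=\frac{\bar\lambda_1}{\lambda_1}-\frac{(1-\Lambda)\bar\lambda_1}{\lambda_1^2}\Big(\frac1\zeta-1\Big).$$
So $\zeta$ is rational in $\lambda_1$. But $\bar\lambda_1=\zeta/(A_2(\zeta)A_3(\zeta))$ has degree two in $\zeta$, a contradiction.

*Cases $\mathcal P(4)=\{3\}$ and $\{1,3\}$.* Let $X$ and $Y$ be the queues of classes 2 and 3, and put $d=\bar\lambda_1\bar\lambda_2$. The slots unused by classes 1 and 2 form a renewal process. Its gaps have generating function $\Phi$, where $\Phi(v)=vA_1(\Phi(v))A_2(\Phi(v))$.

At these slots, $Y$ follows a Lindley recursion whose arrivals have generating function $\Phi(A_3(z))$. This gives
$$g(z):=E[z^Y;X=0]=\frac{(1-\Lambda)(z-1)}{d\,A_3(z)}\cdot\frac{\Phi(A_3(z))}{z-\Phi(A_3(z))}.\tag{11}$$

If $X>0$, the mean run is $0$ in the first case and $\lambda_1/\bar\lambda_1$ in the second. From $(0,y)$, with $t(-1)=-1$, it satisfies respectively
$$t(y)=d\,E[1+t(y+N^3-1)],$$
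$$t(y)=\lambda_1\lambda_2/\bar\lambda_1+\bar\lambda_2E[1+t(y+N^1+N^3-1)].$$
In both cases $t(y)=t_\infty-(1+t_\infty)\zeta^{y+1}$, with $t_\infty>0$ rational in the rates. Writing $v=A_3(\zeta)$, the equation for $\zeta$ is respectively
$$\zeta=dv,\qquad \zeta=\frac{dv}{1-\lambda_1\bar\lambda_2v}.$$

Thus $T+(1+t_\infty)\zeta g(\zeta)$ is rational in the rates. Fix generic $\lambda_1,\lambda_2$. Both $\zeta$ and $\lambda_3=(1-v)/(1-\zeta)$ are rational in $v$, which ranges over an interval. By (11), $\Phi(v)$ is then rational in $v$. But $v=\Phi/(A_1(\Phi)A_2(\Phi))$ has degree two in $\Phi$, a contradiction. ∎
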